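\documentclass[12pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\wh}{\widehat}
\newcommand{\Par}{\mathrm{Par}}

\title{Identification and Optimal Estimation of Extremal Quantile Treatment Effects under Hidden Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing estimators of extremal quantile treatment effects require that the potential outcome distributions be identified. We determine what can be learned about heavy-tailed outcomes with or without this property. For every causal graph with hidden variables and discrete covariates, we give a necessary and sufficient condition for identification of the effect on the extreme value index. The condition is strictly weaker than identification by the do-calculus, and the identifying formula involves no covariate adjustment. Unless the graph forces the effect to vanish, its minimax rate is the classical polynomial rate, $1/\log n$, or $1$, and we show how to read the rate off the graph. The rate for the extremal quantile treatment effect on the log scale is larger by a factor $\log n$. For designs with instruments or bounded selection bias, two linear programs per treatment arm decide among four rates and give the exact minimax constant in the logarithmic case.
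\end{abstract}

\section{Introduction}

Decisions about floods, drug toxicity or top incomes depend on how a treatment changes the largest values of an outcome. The evidence is mostly observational, and some variables that drive both treatment and outcome usually go unrecorded. In the study of college education and wages, ability is such a variable.

Let $Y(0)$ and $Y(1)$ be potential outcomes with distributions $F_0,F_1$ and quantile functions $q_0,q_1$. We consider heavy tails, $1-F_j(y)\approx C_jy^{-1/\gamma_j}$, where $\gamma_j>0$ is the extreme value index (EVI). Given $n$ independent observations, our targets are
\begin{equation}\label{targets}
\theta:=\gamma_1-\gamma_0
\qquad\text{and}\qquad
\Delta_n:=\log q_1(1-p_n)-\log q_0(1-p_n),
\end{equation}
where $p_n=n^{-a+o(1)}$ for a fixed $a\ge1$. The first is the effect of the treatment on the heaviness of the tail. The second is the quantile treatment effect (QTE) on the log scale, at the edge of the data or beyond it.

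Under unconfoundedness, \citet{firpo} estimated the QTE at fixed levels and \citet{zhang} at extreme levels within the sample. \citet{deuber} reached levels beyond the sample by combining inverse propensity weighting with Pareto extrapolation, and they asked for extensions to settings with hidden confounding. Subsequent work has refined the unconfounded case \citep[e.g.,][]{li,yu}, and \citet{sasaki} proved asymptotic normality in instrumental variable and regression discontinuity designs. All of these methods start from a formula that identifies $F_0$ and $F_1$.

Such a formula is more than one needs for the EVI, which depends only on the order of magnitude of tail probabilities. Nor does its existence tell us how accurately a tail can be estimated. This leaves a basic question: under which causal assumptions can extremal effects be learned, and at what rate? We answer it for two standard ways of stating the assumptions.

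The first is a causal graph with hidden variables of unrestricted strength. Let $T$ be the largest set of vertices within which every vertex is joined to the outcome both by a directed path and by a path of hidden common causes. Apart from graphs that force $\theta=0$, which we characterize, $\theta$ is identified if and only if $T$ contains no treatment (Theorem~\ref{thm:id}). This holds in many graphs where the do-calculus fails. We then find the minimax rates (Theorem~\ref{thm:graph}). If the do-calculus succeeds, the rate is that of a randomized experiment. If it fails but $T$ contains no treatment, the rate for $\theta$ is $1/\log n$. Otherwise no consistent estimator exists.

The second is a list of latent selection types. It covers discrete instruments with any pattern of monotonicity restrictions, as well as sensitivity models. Here four rates occur (Theorem~\ref{thm:type}), and in the logarithmic case we find the exact asymptotic minimax risk (Theorem~\ref{thm:sharp}). For example, if a hidden confounder can change the odds of treatment by a factor $\Gamma$ and the EVIs are at most $\gamma_+$, then the minimax error for $\Delta_n$ tends to $\gamma_+(a-1/2)\log\Gamma$. This is at least $2a-1$ times the half-length of the identified set, so extrapolation amplifies hidden bias. A single estimator, a straight line through two points of a log--log plot, attains all of these bounds.

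Several ingredients come from earlier work. The identification theory for whole distributions is due to \citet{tian}, \citet{shpitser} and \citet{huang}. The set $T$ and the parity constructions that we use on it appear in \citet{shpitser} and \citet{evans}. For instruments, the row space criterion for identification is due to \citet{heckman} and \citet{goff}, and the use of linear programs goes back to \citet{balke}. \citet[Proposition~2]{uehara} notes that confounding leaves the EVI unchanged when positivity holds given the confounders. Theorem~\ref{thm:id} makes no such assumption on the hidden variables. \citet{ma} show that a Gaussian mean can be estimated at a logarithmic rate under bounded nonignorable missingness, which is the closest analogue of our logarithmic regime. Finally, \citet{gnecco}, \citet{leimenstoll} and \citet{bodik} use extremes to deal with hidden confounders for other causal targets, under structural assumptions that we do not make.

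Section~\ref{sec:prelim} introduces the tail model and the two classes of designs. Section~\ref{sec:main} contains the estimator and the results, and Section~\ref{sec:example} applies the criteria to models for education and wages. Section~\ref{sec:disc} discusses limitations. The proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Extreme Value Theory}

Fix constants $b>0$, $L\ge1$, $0<\gamma_-<\gamma_+$, $\varepsilon>0$ and $\kappa\in[0,1)$. We write $\bar F=1-F$ and $\alpha_j=1/\gamma_j$.

\begin{assumption}\label{ass:tail}
For $j=0,1$ there are $\gamma_j\in[\gamma_-,\gamma_+]$ and $C_j\in[1/L,L]$ such that
\[
\left|\frac{\bar F_j(y)}{C_jy^{-\alpha_j}}-1\right|\le Ly^{-b\alpha_j}\qquad\text{for all }y\ge1 .
\]
\end{assumption}

This is a uniform second-order condition with parameter $-b$. As in \citet{deuber}, it concerns only the potential outcome distributions. It implies
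\begin{equation}\label{quantile}
\log q_j(1-p)=\gamma_j\log(C_j/p)+O(p^b),\qquad p\to0 .
\end{equation}
With a direct sample from $F_j$, the optimal rate for $\gamma_j$ is $n^{-b/(2b+1)}$ \citep{hall}.

For each design below, we define the minimax risks
\[
R_n(\theta):=\inf_{\wh\theta}\sup\E|\wh\theta-\theta|,\qquad
R_n(\Delta):=\inf_{\wh\Delta}\sup\E|\wh\Delta-\Delta_n| .
\]
The suprema are over all models of the design that satisfy Assumption~\ref{ass:tail} and, as appropriate, Assumption~\ref{ass:graph} or~\ref{ass:type}. All $O$, $o$, $\lesssim$ and $\asymp$ statements are uniform over these models. The upper bounds hold for all values of the constants. For the lower bounds we assume throughout that $\varepsilon$ is small enough and $L$ is large enough, in terms of the design and the other constants.

\subsection{Causal Graphs with Hidden Variables}

Let $\G$ be a graph on $V\cup\{Y\}$ with directed edges, which form no cycle, and bidirected edges, which mark hidden common causes. The outcome $Y$ is real-valued and has no children. A subset $D\subseteq V$ consists of binary treatments. Every other vertex of $V$ has a fixed finite state space with at least four values; only the lower bounds use the number four.

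A model for $\G$ has independent hidden variables $U$ with arbitrary distributions. Each is attached to a set of vertices that are pairwise joined by bidirected edges. Each vertex $i$ is drawn from an arbitrary kernel $k_i$ given its parents and the hidden variables attached to it. We observe $(V,Y)$. Fix two distinct values $d_0,d_1$ of $D$, and let $F_j$ be the distribution of $Y$ under the intervention that sets $D$ to $d_j$. The basic case is a single treatment with $d_j=j$, and several treatments cover longitudinal studies.

\begin{assumption}\label{ass:graph}
$P(V=v)\ge\varepsilon$ for every configuration $v$.
\end{assumption}

This restricts observed variables only. Given the hidden variables, treatment may be deterministic.

We write $\G[W]$ for the subgraph induced by $W$. Its \emph{districts} are its connected components under bidirected edges. Every vertex counts as its own ancestor. Let $A$ be the set of ancestors of $Y$ in the graph with $D$ deleted.

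\begin{definition}
A \emph{hedge} is a pair $H'\subsetneq H$ such that $H'$ is a district of $\G[A]$, the graph $\G[H]$ has a single district, and every vertex of $H$ is an ancestor of $H'$ in $\G[H]$.
\end{definition}

The distributions $F_j$ are identified, and can be computed by the do-calculus, exactly when there is no hedge \citep{shpitser,huang}. The appendix proves both directions in the form that we need.

\begin{definition}
The \emph{closure} $T$ of $Y$ is the largest set containing $Y$ such that $\G[T]$ has a single district and consists of ancestors of $Y$ in $\G[T]$. Let $T_0$ be the closure of $Y$ in the graph with $D$ deleted, and let $K$ be the set of treatments that have a child in $T_0$. The outcome is \emph{shielded} if $d_0$ and $d_1$ agree on $K$.
\end{definition}

The closure exists because its defining property is preserved under unions. It is found by alternately passing to the district and to the ancestors of $Y$. Hedges are found in the same way, so all conditions can be checked in polynomial time. If $D\cap T\neq\emptyset$, then there is a hedge, namely $(H',H'\cup T)$ with $H'$ the district of $Y$ in $\G[A]$. With a single treatment and an edge $D\to Y$, the outcome is never shielded.

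\subsection{Latent Type Designs}

Now let $D$ be a single binary treatment. A \emph{latent type design} consists of a finite set $\cZ$ of instrument values, a finite set $\cS$ of types, a nonempty target set $\cC\subseteq\cS$, and known matrices
\[
\Pi_j(z,s)=P(D=j\mid Z=z,S=s),\qquad j=0,1 .
\]
The instrument $Z$ is independent of $(S,Y(0),Y(1))$, and $D$ is independent of $(Y(0),Y(1))$ given $(Z,S)$. We observe $Z$, $D$ and $Y=Y(D)$. Here $F_j$ is the distribution of $Y(j)$ given $S\in\cC$, and we put $\pi:=P(S\in\cC)$. A design without an instrument has $|\cZ|=1$.

\begin{assumption}\label{ass:type}
$\pi\ge\varepsilon$, $P(Z=z)\ge\varepsilon$ for all $z$, and $P(Y(j)>y)\le Ly^{-\kappa\alpha_j}$ for $y\ge1$ and $j=0,1$.
\end{assumption}

The last condition limits the tails of the types outside $\cC$. It is void for $\kappa=0$.

\begin{definition}
The \emph{width} $\ell_j$ of arm $j$ is the least $\lambda\ge0$ for which some $w\in\mathbb R^{\cZ}$ satisfies
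\begin{equation}\label{balance}
e^{-\lambda/2}\one_{\cC}\le\Pi_j^{\top}w\le e^{\lambda/2}\one_{\cC}
\end{equation}
coordinatewise, where $\one_\cC$ is the indicator vector of $\cC$. A value $z$ is \emph{clean} for arm $j$ if $\Pi_j(z,s)=0$ for all $s\notin\cC$. The \emph{clean width} $\ell_j^*\ge\ell_j$ is defined in the same way, with $w$ supported on clean values. A width is infinite if no $\lambda$ is feasible.
\end{definition}

After rescaling $w$, both $e^{\ell_j}$ and $e^{\ell_j^*}$ are values of linear programs. The condition $\ell_j=0$ is the row space criterion of \citet{heckman} and \citet{goff}.

\section{Extremal Quantile Treatment Effects under Hidden Confounding}\label{sec:main}

\subsection{Identification in Causal Graphs}

Our first result compares interventional and observational probabilities of arbitrary events, however rare. Parts i) and ii) need no assumption on the tails.

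\begin{theorem}\label{thm:id}
Suppose that Assumption~\ref{ass:graph} holds, and let $c=\varepsilon^{|V|+1}$.
\begin{enumerate}
\item[i)] If the outcome is shielded, then $cF_0(B)\le F_1(B)\le F_0(B)/c$ for every Borel set $B$.
\item[ii)] If $D\cap T=\emptyset$, then for $j=0,1$ and every Borel set $B$,
\[
cF_j(B)\le P(Y\in B,\ D_K=d_{j,K})\le F_j(B)/c .
\]
\item[iii)] In all other cases there are two models with the same observational distribution, exactly Pareto $F_0$ and $F_1$, and different values of $\theta$.
\end{enumerate}
Hence, under Assumption~\ref{ass:tail}, $\theta$ is identified if and only if the outcome is shielded or $D\cap T=\emptyset$. In the first case $\theta=0$ and $\Delta_n=O(1)$. In the second,
\begin{equation}\label{formula}
\frac1{\gamma_j}=-\lim_{y\to\infty}\frac{\log P(Y>y\mid D_K=d_{j,K})}{\log y}.
\end{equation}
\end{theorem}

For a single treatment this leaves three possibilities. The treatment has no effect on the EVI, or the unadjusted comparison of the two groups identifies the effect, or nothing identifies it. The reason is that a tail can change its order only if the outcome mechanism recognizes situations that are common under the intervention and almost absent from the data. The vertices of $T$ can relay such information to $Y$ without noise. Assumption~\ref{ass:graph} forces noise into every other route.

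\subsection{The Two-Threshold Estimator}

The observed tail in \eqref{formula} need not be regularly varying, so we do not apply the Hill estimator to it. We work instead with estimates of tail probabilities that are correct up to a bounded factor. For graphs we put $\pi=1$.

\begin{definition}\label{def:proxy}
A statistic $\wh M(y)$ is a \emph{proxy} for arm $j$ with width $\lambda$ and order $r\in[1,2]$ if there are constants $c,y_0>0$ and, for each model, a function $M$ such that for $y\ge y_0$ and $0<x<1$,
\[
\left|\log\frac{M(y)}{\pi\bar F_j(y)}\right|\le\frac\lambda2,
\qquad
P\left(\left|\frac{\wh M(y)}{M(y)}-1\right|>x\right)\le\frac1c\exp\left(-cny^{-r\alpha_j}x^2\right).
\]
\end{definition}

\begin{lemma}\label{lem:proxy}
Suppose that Assumption~\ref{ass:tail} holds, together with Assumption~\ref{ass:graph} or~\ref{ass:type}. Then arm $j$ has a proxy
\begin{enumerate}
\item[i)] of width $0$ and order $1$ in a graph without a hedge;
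\item[ii)] of finite width and order $1$ in a graph with $D\cap T=\emptyset$;
\item[iii)] of width $\ell_j$ and order $2-\kappa$, and one of width $\ell_j^*$ and order $1$, in a latent type design, whenever the width in question is finite.
\end{enumerate}
\end{lemma}

These proxies are weighted counts of exceedances and are given in the proof. For proxies $\wh M,\wh M'$ of arm $j$ and thresholds $y<y'$, define
\begin{equation}\label{estimator}
\wh\alpha_j:=\frac{\log\{\wh M(y)/\wh M'(y')\}}{\log(y'/y)},\qquad
\wh\gamma_j:=\frac1{\wh\alpha_j},\qquad
\wh Q_j:=y\left(\frac{\wh M(y)}{\wh\pi p_n}\right)^{\wh\gamma_j}.
\end{equation}
For a direct sample and nearby thresholds, this is the estimator of \citet{carpentier} followed by the extrapolation of \citet{weissman}. In graphs $\wh\pi=1$. In latent type designs $\wh\pi$ is the empirical version of $\sum_zw_zP(D=j\mid Z=z)$, truncated to $[\varepsilon,1]$, where $j$ is an arm of smallest width and $w$ is optimal in \eqref{balance}. The same $\wh\pi$ is used in both arms. We set
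\[
\wh\theta:=\wh\gamma_1-\wh\gamma_0,\qquad\wh\Delta:=\log\wh Q_1-\log\wh Q_0,
\]
truncated in absolute value at $\gamma_+$ and $2\gamma_+\log(1/p_n)$, and equal to zero when undefined.

To choose the thresholds, we compute a pilot $\widetilde\alpha_j$ by \eqref{estimator} from half of the sample, with $y=\log n$ and $y'=n^{\gamma_-/3}$. On the other half we use $y=\tau^{-1/\widetilde\alpha_j}$ and $y'=(\tau')^{-1/\widetilde\alpha_j}$. With $r$ the order of $\wh M'$, the levels are
\begin{align}
\tau&=n^{-1/(2b+r)},&\tau'&=\tau/2&&\text{(short baseline), or}\label{short}\\
\tau&=1/\log n,&\tau'&=\{(\log n)^2/n\}^{1/r}&&\text{(long baseline).}\label{long}
\end{align}
The short baseline is used with a single proxy $\wh M=\wh M'$ of width zero. The long baseline spreads a bounded bias over a range of length proportional to $\log n$. It does not require knowledge of $b$.

\subsection{Minimax Rates}

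\begin{theorem}\label{thm:graph}
Consider a graph in which the outcome is not shielded, under Assumptions~\ref{ass:tail} and~\ref{ass:graph}. Then $R_n(\theta)\asymp\rho_n$ and $R_n(\Delta)\asymp\rho_n\log n$, where
\[
\rho_n=\begin{cases}
n^{-b/(2b+1)}&\text{if there is no hedge},\\
1/\log n&\text{if there is a hedge and }D\cap T=\emptyset,\\
1&\text{if }D\cap T\ne\emptyset .
\end{cases}
\]
\end{theorem}

Thus the ratio $q_1(1-p_n)/q_0(1-p_n)$ can be learned up to a factor $1+o(1)$, up to a bounded factor, or only up to a power of $n$. In the first case the proof bounds each arm separately. It therefore also gives the error $O_p(\rho_n\log n)$ for the difference $\wh Q_1-\wh Q_0$ relative to the larger quantile, which is the scale used by \citet{deuber}.

\begin{remark}\label{rem:X}
Suppose that the graph model and Assumption~\ref{ass:graph} hold conditionally on an arbitrary baseline covariate $X$, while Assumption~\ref{ass:tail} concerns the marginal distributions $F_j$. The inequalities in Theorem~\ref{thm:id} then hold given $X$ and can be integrated. Hence parts i) and ii) and the upper bounds for the logarithmic case remain valid, even if $X$ is continuous, high-dimensional or unrecorded.
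\end{remark}

A graph with edges $D\to Y$ and $D\leftrightarrow Y$ belongs to the last case, whether or not it contains an instrument. Further progress then requires restrictions on selection, and these are the subject of the next result.

\begin{theorem}\label{thm:type}
Consider a latent type design under Assumptions~\ref{ass:tail} and~\ref{ass:type}. Then $R_n(\theta)\asymp\rho_n$ and $R_n(\Delta)\asymp\rho_n\log n$, where $\rho_n=\max\{\rho_{n,0},\rho_{n,1}\}$ and
\[
\rho_{n,j}=\begin{cases}
n^{-b/(2b+1)}&\text{if }\ell_j^*=0,\\
n^{-b/(2b+2-\kappa)}&\text{if }\ell_j=0<\ell_j^*,\\
1/\log n&\text{if }0<\ell_j<\infty,\\
1&\text{if }\ell_j=\infty .
\end{cases}
\]
\end{theorem}

In the second case, identification works by subtracting the tails of other types, and their sampling noise remains. The resulting trade-off between bias and variance is of the kind analyzed by \citet{sasaki}. This rate never occurs in Theorem~\ref{thm:graph}, because the identification formulas for graphs contain no subtraction.

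\subsection{Exact Constants and Confidence Intervals}

In the logarithmic case hidden bias dominates sampling noise. The problem then becomes one of optimal recovery \citep[cf.][]{donoho} and can be solved exactly.

\begin{theorem}\label{thm:sharp}
Consider a latent type design with $\ell_0,\ell_1<\infty$ under Assumptions~\ref{ass:tail} and~\ref{ass:type}, and let
\[
m_j:=\min\left\{(2-\kappa)\ell_j,\ \frac{\ell_j+\ell_j^*}2\right\}.
\]
Then
\[
(\log n)R_n(\theta)\to\gamma_+(m_0+m_1),
\qquad
R_n(\Delta)\to\sigma:=\gamma_+\sum_{j=0,1}\left(am_j-\frac{\ell_j}2\right),
\]
and the long baseline estimator attains both limits. For every $x>0$, the interval $[\wh\Delta\pm(\sigma+x)]$ covers $\Delta_n$ with probability tending to one uniformly. Every interval of half-length $\sigma-x$ has worst-case coverage at most $1/2+o(1)$.
\end{theorem}

The simplest instance is the setting of \citet{deuber} with an unobserved confounder. It is a sensitivity model in the sense of \citet{rosenbaum}.

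\begin{corollary}\label{cor}
Let $0<c_-<c_+<1$ and $\Gamma=c_+(1-c_-)/\{c_-(1-c_+)\}$. Consider all models that satisfy Assumption~\ref{ass:tail} and in which, for some unobserved $U$, the treatment is independent of $(Y(0),Y(1))$ given $U$ and $c_-\le P(D=1\mid U)\le c_+$. Then
\[
R_n(\theta)\sim\frac{\gamma_+\log\Gamma}{\log n},
\qquad
R_n(\Delta)\to\gamma_+\left(a-\frac12\right)\log\Gamma .
\]
\end{corollary}

Two such models with the same observational distribution have the same EVIs, and their constants $C_j$ differ by a factor of at most $e^{\ell_j}$, where $\ell_0+\ell_1=\log\Gamma$. By \eqref{quantile}, the identified set for $\Delta_n$ has half-length at most $\frac12\gamma_+\log\Gamma+o(1)$. For $a>1$ this is strictly below the minimax error. A sensitivity analysis that reports an interval of the length of the identified set is therefore not uniformly valid, however large the sample is.

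\section{Models for the Effect of College Education on Wages}\label{sec:example}

We apply the criteria to the question studied empirically by \citet{deuber}, where $D$ indicates college education and $Y$ is the wage.

\emph{Ability affects occupation.} Let $O$ be the occupation, with edges $D\to O\to Y$, $D\to Y$ and $D\leftrightarrow O$. The pair $(\{O\},\{D,O\})$ is a hedge, so the wage distributions $F_j$ are not identified. But $T=\{Y\}$. Hence $\theta$ is identified by \eqref{formula} and has rate $1/\log n$, with no bound on the influence of ability.

\emph{A confounded covariate.} Suppose that family background $X$ shares one hidden cause with college and another with wage, and that it affects wage through the region $X'$. The edges are $D\leftrightarrow X\leftrightarrow Y$, $X\to X'\to Y$ and $D\to Y$. The pair $(\{X,Y\},\{D,X,Y\})$ is a hedge. Again $T=\{Y\}$, because the only directed path from $X$ to $Y$ passes through $X'$, which has no bidirected edge. The conclusion is the same.

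\emph{The front door.} With edges $D\to O\to Y$ and $D\leftrightarrow Y$, the outcome is shielded. This graph and Assumption~\ref{ass:graph} rule out any effect on the EVI.

\emph{Instruments.} Take a binary instrument with compliers, always-takers and never-takers \citep{imbens}, and let the compliers be the target. Then $\ell_j=0$ and $\ell_j^*=\infty$, which gives the second rate in Theorem~\ref{thm:type}. Next take an instrument with $J\ge3$ values and no monotonicity at all. Assume only that everyone attends college under some value and stays away under another, and let the whole population be the target. The types are the nonconstant vectors in $\{0,1\}^J$. The constraint $\Pi_j^\top w\ge\one$ forces $w\ge\one$, so $w=\one$ is optimal and $\ell_j=\ell_j^*=\log(J-1)$. Thus $\theta$ is identified, and $R_n(\theta)\sim2\gamma_+\log(J-1)/\log n$.

\section{Discussion}\label{sec:disc}

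We have classified causal graphs and latent type designs by the accuracy with which they reveal extremal effects. Between the designs that identify the potential outcome distributions and those that allow no consistent estimation lies a class that identifies only the order of magnitude of the tails. Its minimax rate for $\theta$ is always $1/\log n$.

The logarithmic rate is a worst case, which arises because selection may drift slowly along the tail. If the observed tail in \eqref{formula} is itself assumed to satisfy a condition like Assumption~\ref{ass:tail}, then Theorem~\ref{thm:id} shows that classical unadjusted estimators recover $\theta$ at their usual rates.

Some questions remain. Our graphical criterion is for discrete variables, apart from the outcome and the baseline covariates of Remark~\ref{rem:X}, and the proof does not cover continuous mediators. We have not determined exact constants for graphs, or the rate for $\Delta_n$ when the outcome is shielded. The short baseline uses $b$, and we have not studied adaptive tuning or finite sample performance.

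\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:id}}

Fix a Borel set $B$. Following \citet{tian}, for $W\subseteq V\cup\{Y\}$ let
\[
Q[W](v):=\E\prod_{i\in W}k_i,
\]
where $k_i=k_i(v_i\mid v_{\mathrm{pa}(i)},U)$ for $i\in V$ and $k_Y=k_Y(B\mid v_{\mathrm{pa}(Y)},U)$. Then
\begin{equation}\label{trunc}
\begin{aligned}
P(V=v,Y\in B)&=Q[V\cup\{Y\}](v),\\
F_j(B)&=\sum_{v:\,v_D=d_j}Q[(V\setminus D)\cup\{Y\}](v).
\end{aligned}
\end{equation}
We use three facts about sets $W'\subseteq W$.
\begin{enumerate}
\item[(Q1)] If no bidirected edge joins $W'$ to $W\setminus W'$, then $Q[W]=Q[W']\,Q[W\setminus W']$. This follows from the independence of the hidden variables.
\item[(Q2)] If $W\setminus W'$ contains neither $Y$ nor a parent of a vertex in $W'$, then $Q[W']=\sum_{v_{W\setminus W'}}Q[W]$. This follows by summing in reverse topological order.
\item[(Q3)] $Q[W]\le Q[W']$. In particular, $Q[W]\ge P(V=v)\ge\varepsilon$ if $W\subseteq V$.
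\end{enumerate}
Assumption~\ref{ass:graph} also implies that $V$ has at most $1/\varepsilon$ configurations. We first prove two lemmas.

\begin{lemma}\label{lem:reduce}
Let $Y\in W$, let $T_W$ be the closure of $Y$ in $\G[W]$, and let $N$ consist of $T_W$ and its parents in $\G$. For every $v$ there is a $v'$ that differs from $v$ only on $W\setminus N$ and satisfies $Q[W](v')\ge\varepsilon^{|W|-1}Q[T_W](v)$.
\end{lemma}

\begin{proof}
We use induction on $|W|$. The case $W=T_W$ is clear. Otherwise the district of $Y$ in $\G[W]$, or the set of ancestors of $Y$ in $\G[W]$, is a proper subset $W'$ of $W$. It contains $T_W$, so $T_{W'}=T_W$. Let $v''$ be the configuration that the induction hypothesis gives for $W'$.

If $W'$ is the district, then $Q[W](v'')\ge\varepsilon Q[W'](v'')$ by (Q1) and (Q3). If $W'$ is the set of ancestors, then by (Q2) $Q[W'](v'')$ is a sum of at most $1/\varepsilon$ terms $Q[W](v')$, where $v'$ differs from $v''$ only on $W\setminus W'$. One of these terms is at least $\varepsilon Q[W'](v'')$. The set $W\setminus W'$ is disjoint from $N$, since every vertex of $N\cap W$ is an ancestor of $Y$ in $\G[W]$.
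\end{proof}

In the next lemma the outcome vertex produces a pair $(R,\xi)$ of binary variables in place of $Y$.

\begin{lemma}\label{lem:bits}
Suppose that $d_0$ and $d_1$ differ on $D_*\in K$. There are two models, possibly equal, that satisfy Assumption~\ref{ass:graph}, have the same observational distribution of $(V,R,\xi)$, and have $R=D_*$ with or without intervention. Let $\mu,\mu'$ be their probabilities of $\{\xi=1\}$ under the intervention $d_1$. The models can be chosen so that
\begin{enumerate}
\item[i)] $\mu=0$ and $\mu'=1/2$ if $D\cap T\ne\emptyset$;
\item[ii)] $\mu\ne\mu'$ if there is a hedge.
\end{enumerate}
\end{lemma}

\begin{proof}
We code binary variables by signs $\pm1$. Each treatment carries one sign and each other vertex of $V$ carries two. To realize this, split its state space into four blocks and draw uniformly within the required block. The first signs, the treatments and $\xi$ form a first layer, which does not depend on the second signs. The second signs and $R$ form a second layer with separate hidden variables.

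For a set $W$ with a single district, fix a spanning tree of bidirected edges and put independent uniform signs on its edges. Let $u_i$ be the product of the signs at $i\in W$. Then
\begin{equation}\label{signs}
\prod_{i\in W}u_i=1,\qquad\E\prod_{i\in I}u_i=0\quad\text{for }\emptyset\ne I\subsetneq W,
\end{equation}
because some tree edge has exactly one end in $I$.

For $W=T$ or $W=T_0$ we define a \emph{parity model} \citep[cf.][Proposition~6.2]{evans}. Select for every $l\in W\setminus\{Y\}$ a child $\mathrm{ch}(l)\in W$, and let
\[
x_i=u_i\prod_{l:\,\mathrm{ch}(l)=i}x_l,\qquad i\in W .
\]
Vertices outside $W$ receive independent uniform signs. The selected edges form a tree directed towards $Y$, so $x_Y=\prod_{i\in W}u_i=1$. By \eqref{signs} the $u_i$ with $i\neq Y$ are independent and uniform, and hence so are the $x_i$ with $i\ne Y$.

\emph{Second layer.} Use the parity model on $T_0$, and multiply the equation of one child of $D_*$ in $T_0$ by $D_*$. Then $R:=x_Y=D_*$ in every regime. The second signs in $V$ are uniform and independent of the first layer. It remains to construct the first layers. If neither i) nor ii) is required, independent uniform signs will do.

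\emph{First layer for i).} Use the parity model on $T$. Without intervention $x_Y=1$. Under $d_1$ we have $x_Y=\pm\prod_{i\in I}u_i$, where $I$ consists of the vertices whose selected path to $Y$, including its first vertex, avoids $D$. Since $Y\in I\ne T$, the sign $x_Y$ is then uniform by \eqref{signs}. Take $\xi=0$ in the first model and $\xi=\one\{x_Y=-1\}$ in the second.

\emph{First layer for ii).} Let $(H',H)$ be a hedge. The set $H$ contains a treatment, since otherwise $H\subseteq A$ and $H'$ would not be a district of $\G[A]$. Select for every $l\in A\setminus\{Y\}$ a child $\mathrm{ch}(l)\in A$, and put $\chi_i=x_i\prod_{l:\,\mathrm{ch}(l)=i}x_l$ for $i\in A$. The map $x_A\mapsto\chi_A$ is a bijection, and $\prod_{i\in A}\chi_i=x_Y$. Define base kernels by $k_i^0=1/2+\chi_i/4$ for $i\in A\setminus H'$, and $k_i^0=1/2$ for all other $i$.

We perturb these kernels as follows. Let $W$ have a single district and let
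\begin{equation}\label{form}
\varphi=\sum_m\prod_{i\in W}x_i\,g_{i,m}(x_{\mathrm{pa}(i)})
\end{equation}
be a finite sum. Take an independent copy $(u_{i,m})_{i\in W}$ of the signs in \eqref{signs} for each $m$, and for $i\in W$ replace $k_i^0$ by
\[
k_i=k_i^0+\eta^{1/|W|}x_i\sum_mg_{i,m}u_{i,m}.
\]
These are positive kernels for small $\eta>0$. Expanding the products and using \eqref{signs} gives
\begin{equation}\label{perturb}
\E\prod_{i\in W}k_i=\prod_{i\in W}k_i^0+\eta\varphi,
\qquad
\E\prod_{i\in I}k_i=\prod_{i\in I}k_i^0\quad\text{for }I\subsetneq W .
\end{equation}

One model uses $W=H'$ and $\varphi'=\prod_{i\in H'}\chi_i$. The other uses $W=H$ and $\varphi=\varphi'\prod_{i\in H\setminus H'}k_i^0$. To see that $\varphi$ has the form \eqref{form}, expand it into multiples of $\prod_{i\in I}\chi_i$ with $H'\subseteq I\subseteq H\cap A$. Every $i\in H\setminus I$ has a child in $H$. For such $i$, write $1=x_i\cdot x_i$ and absorb the second factor into the function $g$ of that child.

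By \eqref{perturb}, both models have the observational distribution
\[
\prod_ik_i^0+\eta\varphi'\prod_{i\notin H'}k_i^0 .
\]
In the model with $W=H$, the intervention removes a kernel of $H$. By \eqref{perturb}, $x_A$ then has distribution $\prod_{i\in A}k_i^0$. Under it the $\chi_i$ are independent and those in $H'$ have mean zero, so $\E x_Y=0$. In the model with $W=H'$, the interventional distribution of $x_A$ is $\prod_{i\in A}k_i^0+\eta\varphi'\prod_{i\in A\setminus H'}k_i^0$, so $\E x_Y=\eta\,2^{|H'|-|A\setminus H'|}\ne0$. Take $\xi=\one\{x_Y=1\}$.
\end{proof}

Let $\Par_\alpha$ have survival function $y^{-\alpha}$ on $[1,\infty)$. Given distributions $G_0,G_1$, we turn a model from Lemma~\ref{lem:bits} into a model for $Y$. If $R$ equals the value of $D_*$ under $d_0$, we draw $Y$ from $\Par_{1/\gamma_-}$. Otherwise we draw it from $G_\xi$. Then
\begin{equation}\label{lift}
F_0=\Par_{1/\gamma_-},\qquad F_1=(1-\mu)G_0+\mu G_1,
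\end{equation}
with $\mu'$ in place of $\mu$ in the second model.

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Let $\beta_j=\max\{Q[T_0](v):v_K=d_{j,K}\}$. The function $Q[T_0]$ depends on the treatments only through $v_K$, so the maximum is attained at some $v$ with $v_D=d_j$. By \eqref{trunc}, (Q3) and Lemma~\ref{lem:reduce} with $W=(V\setminus D)\cup\{Y\}$,
\[
\varepsilon^{|V|}\beta_j\le F_j(B)\le\beta_j/\varepsilon .
\]
If the outcome is shielded, then $\beta_0=\beta_1$, which proves i). If $D\cap T=\emptyset$, then $T=T_0$. Lemma~\ref{lem:reduce} with $W=V\cup\{Y\}$ leaves $v_K$ unchanged, so $P(Y\in B,D_K=d_{j,K})$ satisfies the same two bounds. This proves ii).

For iii), fix $\alpha,\alpha'\in[1/\gamma_+,1/\gamma_-]$ with $\alpha/2\le\alpha'<\alpha$. Then $G_1=2\Par_{\alpha'}-\Par_\alpha$ has a nonnegative density. Take $G_0=\Par_\alpha$ and the models of Lemma~\ref{lem:bits}~i). Their observational distributions agree, while \eqref{lift} gives $F_1=\Par_\alpha$ in one and $F_1=\Par_{\alpha'}$ in the other. The final claims follow by taking $B=(y,\infty)$ and using \eqref{quantile}.
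\end{proof}

\subsection{Proof of Lemma~\ref{lem:proxy}}

Choose $y_0$ so that $\bar F_j(y)\asymp y^{-\alpha_j}$ for $y\ge y_0$, and write $\wh P$ for empirical probabilities.

i) Call a function of $P_V=(P(V=v))_v$ \emph{subtraction-free} if it is built from the coordinates and positive constants by addition, multiplication and division. We claim that
\begin{equation}\label{weights}
F_j(B)=\sum_vw(v;P_V)\,P(V=v,Y\in B),
\end{equation}
where each $w(v;\cdot)$ is zero or subtraction-free and does not depend on $B$ or the model. This is a reading of the identification algorithm \citep{tian,shpitser}; see \citet{bhattacharya} for related weighting formulas.

First let $W\subseteq V$ and suppose that $Q[W]$ is subtraction-free. By (Q2), so is $Q[W']$ for each $W'$ that is closed under taking ancestors in $\G[W]$. This applies to the initial segments $W_{\le i}$ and $W_{<i}$ of a topological order. If $W'$ is a union of districts of $\G[W]$, then (Q1) gives $Q[W']=\prod_{i\in W'}Q[W_{\le i}]/Q[W_{<i}]$, which is again subtraction-free.

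By \eqref{trunc}, (Q2) and (Q1), we have $F_j(B)=\sum_{v_{A\setminus\{Y\}}}\prod_{H'}Q[H'](v)$, where $v_D=d_j$ and $H'$ runs over the districts of $\G[A]$. For a given $H'$, start from $W=V\cup H'$. Alternately replace $W$ by the district of $\G[W]$ that contains $H'$ and by the ancestors of $H'$ in $\G[W]$. As there is no hedge, this ends at $W=H'$. If $Y\notin H'$, it follows that $Q[H']$ is subtraction-free.

If $Y\in H'$, two properties hold at each step: $Q[W\setminus\{Y\}]$ is subtraction-free, and each value of $Q[W]$ has the form of the right side of \eqref{weights}. For a step to the ancestors they are preserved by (Q2). For a step to the district $W'$, both $W'\setminus\{Y\}$ and $W\setminus W'$ are unions of districts of $\G[W\setminus\{Y\}]$, and $Q[W']=Q[W]/Q[W\setminus W']$. This proves \eqref{weights}.

Let $M=\bar F_j$ and $\wh M(y)=\sum_vw(v;\wh P_V)\wh P(V=v,Y>y)$. With the true weights, this is an average of bounded nonnegative variables with mean $M(y)$. Bernstein's inequality then gives the bound of Definition~\ref{def:proxy} with $r=1$. The logarithm of a subtraction-free function is Lipschitz in the logarithms of its arguments. Since the weights are nonnegative, estimating them changes $\log\wh M(y)$ by $O(\max_v|\log\{\wh P_V(v)/P_V(v)\}|)$. By Hoeffding's inequality, this exceeds $x/4$ with probability $O(e^{-cnx^2})$.

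ii) Take $\wh M(y)=\wh P(Y>y,D_K=d_{j,K})$, and apply Theorem~\ref{thm:id}~ii) and Bernstein's inequality.

iii) Let $w$ satisfy \eqref{balance} and put $\wh M(y)=\sum_zw_z\wh P(Y>y,D=j\mid Z=z)$. Its population version is
\[
M(y)=\sum_s(\Pi_j^\top w)_s\,P(S=s,Y(j)>y),
\]
which is within a factor $e^{\lambda/2}$ of $\pi\bar F_j(y)$. Put $\tau=y^{-\alpha_j}$. Each conditional probability is $O(\tau^\kappa)$, and it is $O(\tau)$ if $z$ is clean. Outside an event of probability $O(e^{-cn})$, each $z$ occurs at least $\varepsilon n/2$ times. Given the instruments, Bernstein's inequality bounds the probability of an error of order $x\tau$ by $2\exp(-cn\tau^{2-\kappa}x^2)$, and by $2\exp(-cn\tau x^2)$ for clean $z$. \qed

\subsection{Proof of the Upper Bounds in Theorems~\ref{thm:graph}--\ref{thm:sharp}}

If $\rho_n=1$, the estimators $\wh\theta=\wh\Delta=0$ suffice. Otherwise fix an arm and drop its index. Let $\wh M,\wh M'$ have widths $\lambda,\lambda'$. Put $t=\log y$, $t'=\log y'$ and $t_*=\gamma\log(C/p_n)$, and define
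\[
E=\log\frac{\wh M(y)}{\pi Cy^{-\alpha}},\qquad
E'=\log\frac{\wh M'(y')}{\pi C(y')^{-\alpha}},\qquad
E_\pi=\log\frac\pi{\wh\pi},\qquad
\omega=\frac{t_*-t}{t'-t}.
\]
Substitution in \eqref{estimator} gives the identities
\begin{equation}\label{errors}
\wh\alpha-\alpha=\frac{E-E'}{t'-t},\qquad
\log\wh Q-t_*=\wh\gamma\,\{(1-\omega)E+\omega E'+E_\pi\}.
\end{equation}
By \eqref{quantile}, $t_*$ differs from $\log q(1-p_n)$ by the negligible amount $O(p_n^b)$. Moreover,
\begin{equation}\label{E}
|E|\le\lambda/2+O(y^{-b\alpha})+|\log\{\wh M(y)/M(y)\}|,
\end{equation}
and likewise for $E'$. In graphs $E_\pi=0$. In latent type designs, \eqref{balance} and Hoeffding's inequality give $|E_\pi|\le\min_j\ell_j/2+\zeta$, where $\zeta\ge0$ is bounded and $P(\zeta>x)\lesssim e^{-cnx^2}$ for $0<x<1$. For large $n$ the final truncation can only reduce the errors, and it allows us to discard events of probability $O(1/n)$.

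\emph{Pilot.} Both pilot thresholds satisfy $ny^{-2\alpha}\ge n^{1/3}$. Hence $E,E'=O(1)$ and $\widetilde\alpha-\alpha=O(1/\log n)$ outside an event of probability $O(1/n)$. We condition on such a pilot. The final thresholds then satisfy $y^{-\alpha}\asymp\tau$ and $(y')^{-\alpha}\asymp\tau'$.

\emph{Short baseline.} Here $\lambda=\lambda'=0$, $t'-t\asymp1$ and $\omega\asymp\log n$. Outside an event of probability $O(1/n)$ we have $E,E'=o(1)$, so that $\wh\gamma$ is bounded. By \eqref{E} and integration of the tail bound in Definition~\ref{def:proxy}, the expectation of $|E|+|E'|$ on the remaining event is
\[
O\{\tau^b+(n\tau^r)^{-1/2}\}=O(n^{-b/(2b+r)}).
\]
With \eqref{errors} and Lemma~\ref{lem:proxy}, this gives all the polynomial upper bounds.

\emph{Long baseline.} Apply Definition~\ref{def:proxy} with $x=(\log n)^{-1/4}$. Outside an event of probability $O(1/n)$ we get $|E|\le\lambda/2+o(1)$ and $|E'|\le\lambda'/2+o(1)$. By \eqref{long}, $\alpha(t'-t)\sim(\log n)/r$ and $\omega\to ar\ge1$. With $m=r(\lambda+\lambda')/2$, it follows that
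\begin{equation}\label{longbound}
|\wh\gamma-\gamma|\le\frac{\gamma m+o(1)}{\log n},\qquad
|(1-\omega)E+\omega E'|\le am-\frac\lambda2+o(1).
\end{equation}
This gives the logarithmic upper bounds in Theorems~\ref{thm:graph} and~\ref{thm:type}.

For Theorem~\ref{thm:sharp}, take $\lambda=\ell_j$, and take $(\lambda',r)=(\ell_j,2-\kappa)$ or $(\ell_j^*,1)$, whichever gives $m=m_j$. The bound for $\theta$ is immediate from \eqref{longbound}. Put $\sigma_j=am_j-\ell_j/2$. Since $m_j\ge\ell_j$, we have $\sigma_j\ge\ell_j/2$. Thus $|E_\pi|\le\min_j\sigma_j+o(1)$ outside an event of probability $O(1/n)$. If $\gamma_1\ge\gamma_0$, then \eqref{errors} and \eqref{longbound} give
\[
|\wh\Delta-\Delta_n|\le\gamma_1\sigma_1+\gamma_0\sigma_0+(\gamma_1-\gamma_0)\sigma_0+o(1)\le\sigma+o(1),
\]
and the other case is symmetric. This holds with probability $1-O(1/n)$, which also proves the coverage of $[\wh\Delta\pm(\sigma+x)]$. \qed

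\subsection{Proof of the Lower Bounds in Theorem~\ref{thm:graph}}

We use Le Cam's two-point bound. If two models have observational distributions $P,P'$ and parameter values $\psi,\psi'$, then the minimax risk is at least
\begin{equation}\label{lecam}
\tfrac12|\psi-\psi'|\,\{1-\mathrm{TV}(P^n,P'^n)\}.
\end{equation}
Here $\mathrm{TV}(P^n,P'^n)$ is at most $n\,\mathrm{TV}(P,P')$, and also at most $\sqrt n\,\mathrm{Hel}(P,P')$, where $\mathrm{Hel}^2=\int(\sqrt{dP}-\sqrt{dP'})^2$. The first lemma is a version of the construction of \citet{hall}.

\begin{lemma}\label{lem:pair}
Fix $0<\eta<\pi\le1$ and $r\in[1,2]$. Let $\alpha=1/\gamma_-$, $\tau=e^{-\alpha t_1}=n^{-1/(2b+r)}$ and $\delta=c_0\tau^b$. Define $f,f'$ on $(0,\infty)$ by
\[
\int_t^\infty f=\eta e^{-\alpha t},\qquad\int_t^\infty f'=\eta e^{-\alpha t+\delta(t-t_1)_+}.
\]
For small $c_0>0$ and large $L$ and $n$, distributions with $\bar F(e^t)=\pi^{-1}\int_t^\infty f$ and $\bar F'(e^t)=\pi^{-1}\int_t^\infty f'$ satisfy Assumption~\ref{ass:tail}. Their EVIs differ by order $\delta$, their log quantiles at level $1-p_n$ differ by order $\delta\log n$, and $\int(f'-f)^2/f\lesssim\tau\delta^2$.
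\end{lemma}

\begin{proof}
Put $\alpha'=\alpha-\delta$ and $C'=\eta e^{-\delta t_1}/\pi$. The relative deviation of $\bar F'(e^t)$ from $C'e^{-\alpha't}$ vanishes for $t\ge t_1$. Since $\delta t_1\to0$, for $t<t_1$ it equals
\[
e^{\delta(t_1-t)}-1\le2c_0(t_1-t)e^{-b\alpha(t_1-t)}e^{-b\alpha t}\le\frac{2c_0}{b\alpha}e^{-b\alpha't}.
\]
The log quantiles differ by $(1/\alpha'-1/\alpha)\log\{\eta\tau/(\pi p_n)\}\asymp\delta\log n$. Direct integration gives $\int(f'-f)^2/f=\eta\tau\delta^2/\{\alpha(\alpha-2\delta)\}$.
\end{proof}

\emph{No hedge.} Take $F,F'$ from Lemma~\ref{lem:pair} with $r=\pi=1$ and $\eta=1/2$, with their remaining mass uniform on $(0,1)$. Use one model from Lemma~\ref{lem:bits}, with either $G_0=G_1=F$ or $G_0=G_1=F'$. Then $\mathrm{Hel}^2\lesssim c_0^2/n$, and \eqref{lecam} gives the claim for small $c_0$.

\emph{A hedge.} Use the models of Lemma~\ref{lem:bits}~ii). Let $\alpha=1/\gamma_-$, $\alpha'=\alpha-c_0/\log n$ and $y_n=n^{2/\alpha}$. Consider the signed measures of total mass one
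\[
G_\xi=\Par_\alpha+\frac{\xi-\mu}{\mu'-\mu}\,(\Par_{\alpha'}-\Par_\alpha),\qquad\xi=0,1 .
\]
On $[1,y_n]$ the density ratio of $\Par_{\alpha'}$ to $\Par_\alpha$ lies in $[\alpha'/\alpha,e^{2c_0/\alpha}]$. The ratio of their masses on $(y_n,\infty)$ is $e^{2c_0/\alpha}$. For small $c_0$ and large $n$, these ratios are within $|\mu'-\mu|$ of one. Hence $G_\xi$ is nonnegative on $[1,y_n]$, and its mass on $(y_n,\infty)$ lies in $[0,2n^{-2}]$.

Redistribute this mass over $(y_n,\infty)$ in proportion to $\Par_\alpha$ in the first model, and in proportion to $\Par_{\alpha'}$ in the second. This yields probability measures. By \eqref{lift}, $F_1=\Par_\alpha$ in the first model and $F_1=\Par_{\alpha'}$ in the second, while $\mathrm{TV}(P,P')\le2n^{-2}$. The values of $\theta$ differ by order $1/\log n$ and those of $\Delta_n$ by order one, so \eqref{lecam} applies.

\emph{A treatment in $T$.} The two models in Theorem~\ref{thm:id}~iii) have $P=P'$. Their values of $\theta$ and $\Delta_n$ differ by order $1$ and $\log n$. \qed

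\subsection{Proof of the Lower Bounds in Theorems~\ref{thm:type} and~\ref{thm:sharp}}

Let $Z$ and $S$ be uniform, and let $Y(0),Y(1)$ be independent given $S$. We specify arm $j$ by a function $\nu(t)\in[0,\infty)^{\cS}$, the density of $(S,\log Y(j))$ on $t>0$, with
\begin{equation}\label{mass}
\int_0^\infty\nu_s\le\frac1{2|\cS|}\qquad\text{for all }s .
\end{equation}
The remaining mass of $Y(j)$ is uniform on $(0,1)$. In the cell $\{Z=z,D=j\}$, the observed $\log Y$ then has density $(\Pi_j\nu(t))_z/|\cZ|$ for $t>0$. The probability of the cell does not depend on $\nu$, and at least half of it belongs to $\{Y<1\}$. The squared Hellinger distance between two such models is a sum of contributions from the two arms, so we can treat one arm at a time.

Write $h(\cC)=\sum_{s\in\cC}h_s$, and let $h_0$ be a probability vector supported on $\cC$. For a matrix $\Pi$ formed by some rows of $\Pi_j$, possibly none, consider the linear program
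\begin{equation}\label{LP}
\max\{h'(\cC):\ h,h'\ge0,\ \Pi h=\Pi h',\ h(\cC)=1\}.
\end{equation}
It is feasible, and its dual is $\min\{\Lambda:\one_\cC\le\Pi^\top w\le\Lambda\one_\cC\}$. By duality, its value is $e^{\ell_j}$ if all rows are used and $e^{\ell_j^*}$ if the clean rows are used. Every finite number between $1$ and this value is attained, because $h'$ can be moved towards $h$.

\begin{lemma}\label{lem:mimic}
Fix finite $\lambda\in[0,\ell_j]$ and $\lambda^*\in(0,\ell_j^*]$. Let $f(t)=\eta\alpha e^{-\alpha t}$, and let $f'>0$ satisfy $\int_t^\infty f'\lesssim\eta e^{-\kappa\alpha t}$. Suppose that $|\log(f'/f)|$ is at most $\lambda$ on $(0,t_1]$ and at most $\lambda^*$ on $(t_1,t_2]$. For small fixed $\eta$, there are $\nu,\nu'$ with $\nu(\cC)=f$ and $\nu'(\cC)=f'$ that satisfy \eqref{mass} and $P(Y(j)>y)\le y^{-\kappa\alpha}$ for $y\ge1$. Their contribution to $\mathrm{Hel}^2$ is at most a constant multiple of
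\begin{equation}\label{hel}
e^{-(1-\kappa)\alpha t_1}\int_{t_1}^{t_2}\frac{(f'-f)^2}f+\int_{t_2}^\infty(f+f').
\end{equation}
\end{lemma}

\begin{proof}
For $t\le t_1$, take $h,h'$ feasible in \eqref{LP} with all rows and $h'(\cC)=e^\lambda$. If $f'(t)\ge f(t)$, write $f'(t)=f(t)\{1+x(e^\lambda-1)\}$ with $x\in[0,1]$, and set
\[
\nu(t)=f(t)h,\qquad\nu'(t)=f(t)\{(1-x)h+xh'\}.
\]
If $f'(t)<f(t)$, exchange the roles of the two models. Then $\Pi_j\nu=\Pi_j\nu'$ on $(0,t_1]$. On $(t_1,t_2]$ do the same with $\lambda^*$ and the clean rows. There the clean rows agree, and $\|\nu'-\nu\|\lesssim|f'-f|$. For $t>t_2$ set $\nu=fh_0$ and $\nu'=f'h_0$. Finally, in both models, add the function
\[
g(t)=e^{(1-\kappa)\alpha t_1}f(t)\one\{t>t_1\}
\]
to every coordinate $s\notin\cC$. Since $\int_t^\infty g\le\eta e^{-\kappa\alpha t}$ for all $t\ge0$, both models have $P(Y(j)>e^t)\lesssim\eta e^{-\kappa\alpha t}$. For small $\eta$ this gives \eqref{mass} and the tail bound.

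On $(t_1,t_2]$, every row that is not clean has density at least a constant multiple of $g$. The inequality $(\sqrt u-\sqrt{u'})^2\le(u-u')^2/u$ gives the first term of \eqref{hel}. For $t>t_2$, the inequality $(\sqrt u-\sqrt{u'})^2\le|u-u'|$ gives the second. On $\{Y<1\}$, the masses in each nonempty cell are bounded below and differ by
\[
O\left(\int_{t_1}^{t_2}|f'-f|+\int_{t_2}^\infty(f+f')\right).
\]
By the Cauchy--Schwarz inequality and $\int_{t_1}^\infty f\le e^{-\alpha t_1}$, the square of this is also at most a multiple of \eqref{hel}.
\end{proof}

We now treat the four cases for arm $j$. Unless stated otherwise, the other arm is the same in both models, with $\nu=fh_0$. In every case $f'$ has an exponent $\alpha'\in[\kappa\alpha,\alpha)$, so the bound $P(Y(j)>y)\le y^{-\kappa\alpha}$ gives Assumption~\ref{ass:type} in both models.

\emph{Case $\ell_j^*=0$.} Take $f,f'$ from Lemma~\ref{lem:pair} with $r=1$, and let $\nu=fh_0$ and $\nu'=f'h_0$. Then $\mathrm{Hel}^2\lesssim\tau\delta^2=c_0^2/n$, and \eqref{lecam} applies.

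\emph{Case $\ell_j=0<\ell_j^*$.} Take $f,f'$ from Lemma~\ref{lem:pair} with $r=2-\kappa$, and let $\alpha t_2=2\log n$. Then $f'=f$ on $(0,t_1]$ and $f'/f\to1$ uniformly on $(t_1,t_2]$. Lemma~\ref{lem:mimic} gives $\mathrm{Hel}^2\lesssim\tau^{2-\kappa}\delta^2+n^{-2}=c_0^2/n+n^{-2}$, and \eqref{lecam} applies.

\emph{Case $\ell_j=\infty$.} The program \eqref{LP} with all rows is unbounded. It therefore has a recession direction $h,h'\ge0$ with $\Pi_jh=\Pi_jh'$, $h(\cC)=0$ and $h'(\cC)=1$. Fix $\alpha,\alpha'\in[1/\gamma_+,1/\gamma_-]$ with $\kappa\alpha\le\alpha'<\alpha$. Let $f=\eta\alpha e^{-\alpha t}$ and $f'=\eta\alpha e^{-\alpha't}\ge f$, and put
\[
\nu=fh_0+(f'-f)h,\qquad\nu'=fh_0+(f'-f)h' .
\]
For small $\eta$ both models are admissible. They have the same observational distribution, and their EVIs in arm $j$ are $1/\alpha$ and $1/\alpha'$. This gives the orders $1$ and $\log n$.

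\emph{Case $0<\ell_j<\infty$.} Fix $\widetilde m_j\in(0,m_j)$. Put $\alpha'=1/\gamma_+$, $\delta=2\widetilde m_j\alpha'/\log n$ and $\alpha=\alpha'+\delta$, and let
\[
f(t)=\eta\alpha e^{-\alpha t},\qquad f'(t)=e^{-\ell_j+\delta t}f(t),\qquad
\alpha t_2=(2-\kappa)\alpha t_1=\log(n\log n).
\]
Both versions of $F_j$ have exact Pareto tails, and $C'/C=e^{-\ell_j}\alpha/\alpha'$. We have $\delta t_1\to2\widetilde m_j/(2-\kappa)<2\ell_j$ and $\delta t_2\to2\widetilde m_j<2m_j$. For large $n$, Lemma~\ref{lem:mimic} therefore applies with $\lambda=\ell_j$ and $\lambda^*=2m_j-\ell_j\in[\ell_j,\ell_j^*]$. The bound \eqref{hel} is
\[
O\left(e^{-(2-\kappa)\alpha t_1}+e^{-\alpha t_2}\right)=o(1/n).
\]
Passing from $f$ to $f'$ increases the EVI by $\{2\gamma_+\widetilde m_j+o(1)\}/\log n$. It changes the log quantile at level $1-p_n$ by $\gamma_+(2a\widetilde m_j-\ell_j)+o(1)$.

Apply this construction to every arm with $\ell_j>0$, and keep an arm with $\ell_j=0$ fixed; such an arm has $m_j=0$. Let one model use $\nu$ in arm~1 and $\nu'$ in arm~0, and let the other do the reverse. Then the differences from the two arms add up in \eqref{targets}, and $\mathrm{TV}(P^n,P'^n)\to0$. By \eqref{lecam}, letting $\widetilde m_j\uparrow m_j$ gives
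\[
\liminf_{n\to\infty}\,(\log n)R_n(\theta)\ge\gamma_+(m_0+m_1),\qquad
\liminf_{n\to\infty}R_n(\Delta)\ge\sigma .
\]
For $\widetilde m_j$ close to $m_j$, the two values of $\Delta_n$ are eventually more than $2(\sigma-x)$ apart. An interval of half-length $\sigma-x$ cannot contain both, so its two coverage probabilities sum to at most $1+o(1)$. This completes the proofs of Theorems~\ref{thm:type} and~\ref{thm:sharp}. \qed

\subsection{Proof of Corollary~\ref{cor}}

Given $U$, write $P(D=1\mid U)$ as a convex combination of $c_-$ and $c_+$. Draw a type $S\in\{-,+\}$ with these weights, independently of the potential outcomes given $U$, and assign treatment with probability $c_S$. This leaves the distribution of $(D,Y(0),Y(1))$ unchanged. Conversely, every model with these two types is allowed in the corollary. The problem is thus the latent type design with $|\cZ|=1$, $\cC=\cS$ and $\kappa=0$. Its only instrument value is clean, and
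\[
m_1=\ell_1^*=\ell_1=\log\frac{c_+}{c_-},\qquad m_0=\ell_0^*=\ell_0=\log\frac{1-c_-}{1-c_+}.
\]
These sum to $\log\Gamma$, and Theorem~\ref{thm:sharp} gives the result. \qed

\begin{thebibliography}{99}

\bibitem[Balke and Pearl(1997)]{balke} Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. \emph{J. Amer. Statist. Assoc.}, 92:1171--1176.

\bibitem[Bhattacharya et~al.(2022)]{bhattacharya} Bhattacharya, R., Nabi, R., and Shpitser, I. (2022). Semiparametric inference for causal effects in graphical models with hidden variables. \emph{J. Mach. Learn. Res.}, 23.

\bibitem[Bodik and Thams(2026)]{bodik} Bodik, J. and Thams, N. (2026). Extreme proxies for causal identification: deconfounding with outliers. arXiv:2610.34002.

\bibitem[Carpentier and Kim(2015)]{carpentier} Carpentier, A. and Kim, A. K. H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. \emph{Statist. Sinica}, 25:1133--1144.

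\bibitem[Deuber et~al.(2024)]{deuber} Deuber, D., Li, J., Engelke, S., and Maathuis, M. H. (2024). Estimation and inference of extremal quantile treatment effects for heavy-tailed distributions. \emph{J. Amer. Statist. Assoc.}, 119:2206--2216. arXiv:2110.06627.

\bibitem[Donoho(1994)]{donoho} Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.}, 22:238--270.

\bibitem[Evans(2021)]{evans} Evans, R. J. (2021). Dependency in DAG models with hidden variables. In \emph{Proceedings of UAI}. arXiv:2106.07523.

\bibitem[Firpo(2007)]{firpo} Firpo, S. (2007). Efficient semiparametric estimation of quantile treatment effects. \emph{Econometrica}, 75:259--276.

\bibitem[Gnecco et~al.(2021)]{gnecco} Gnecco, N., Meinshausen, N., Peters, J., and Engelke, S. (2021). Causal discovery in heavy-tailed models. \emph{Ann. Statist.}, 49:1755--1778.

\bibitem[Goff(2024)]{goff} Goff, L. (2024). When does IV identification not restrict outcomes? arXiv:2406.02835.

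\bibitem[Hall and Welsh(1984)]{hall} Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.}, 12:1079--1084.

\bibitem[Heckman and Pinto(2018)]{heckman} Heckman, J. J. and Pinto, R. (2018). Unordered monotonicity. \emph{Econometrica}, 86:1--35.

\bibitem[Huang and Valtorta(2006)]{huang} Huang, Y. and Valtorta, M. (2006). Pearl's calculus of intervention is complete. In \emph{Proceedings of UAI}.

\bibitem[Imbens and Angrist(1994)]{imbens} Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. \emph{Econometrica}, 62:467--475.

\bibitem[Leimenstoll and Schienle(2026)]{leimenstoll} Leimenstoll, L. and Schienle, M. (2026). Identification and inference for causal effects in extremes under general conditions. arXiv:2608.22957.

\bibitem[Li and Castro-Camilo(2026)]{li} Li, M. and Castro-Camilo, D. (2026). Tail-calibrated estimation of extreme quantile treatment effects. arXiv:2603.23309.

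\bibitem[Ma et~al.(2024)]{ma} Ma, T., Verchand, K. A., Berrett, T. B., Wang, T., and Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.

\bibitem[Rosenbaum(2002)]{rosenbaum} Rosenbaum, P. R. (2002). \emph{Observational Studies}. Springer, second edition.

\bibitem[Sasaki and Wang(2024)]{sasaki} Sasaki, Y. and Wang, Y. (2024). Extreme quantile treatment effects under endogeneity: evaluating policy effects for the most vulnerable individuals. arXiv:2409.03979.

\bibitem[Shpitser and Pearl(2006)]{shpitser} Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. In \emph{Proceedings of AAAI}.

\bibitem[Tian and Pearl(2002)]{tian} Tian, J. and Pearl, J. (2002). A general identification condition for causal effects. In \emph{Proceedings of AAAI}.

\bibitem[Uehara(2026)]{uehara} Uehara, E. (2026). Stop suppressing the tail: causal inference for extreme events. arXiv:2605.27474.

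\bibitem[Weissman(1978)]{weissman} Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. \emph{J. Amer. Statist. Assoc.}, 73:812--815.

\bibitem[Yu et~al.(2026)]{yu} Yu, X., Huang, S., Liu, J., Tang, J., Wang, B., Zhang, Y., and Zhao, T. (2026). A location-invariant estimator of extremal quantile treatment effects for heavy-tailed distributions. arXiv:2609.04018.

\bibitem[Zhang(2018)]{zhang} Zhang, Y. (2018). Extremal quantile treatment effects. \emph{Ann. Statist.}, 46:3707--3740.

\end{thebibliography}

\end{document}
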